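# The Resolution Limit of Maximum Likelihood in Multi-Layer Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood is the usual benchmark for community detection in blockmodels. Its known guarantees limit the number of block parameters, and restricted models have been introduced in the belief that it breaks down when there are too many. We prove that it does, and we locate the breakdown. Consider $N$ nodes, $K$ communities, $M$ layers and $L$ expected edges. Under the standard identifiability condition, the maximum likelihood estimator (MLE) is consistent if $L\gg N\log K+MK^2$ and can be inconsistent if $L\ll MK^2$. For sparse homogeneous blockmodels we obtain sharp thresholds, governed by the constant $\kappa\approx0.0802$, the largest amount by which half the expected Poisson deviance exceeds $1/2$. When the contrast between communities is weak we also find the limiting misclustering rate, which jumps to one at an explicit point. With bounded-degree layers the MLE breaks down at $K\sim cN^{1/3}$, for an explicit $c$, however many layers are observed. With a single layer it can miscluster almost every node while counting common neighbors gives exact recovery. We derive the corresponding thresholds for the restricted multi-layer blockmodel, show that constraining class sizes only postpones the failure, and give a bias-corrected likelihood that remains consistent past it.

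KEY WORDS: Community detection; Consistency; Incidental parameters; Multi-layer networks; Sharp thresholds; Stochastic blockmodel.

## 1 Introduction

Network data often record several kinds of relations among the same entities. The multi-layer stochastic blockmodel (MLSBM) describes such data by one partition of the nodes and a separate matrix of connection probabilities for each relation (Holland et al. 1983; Han et al. 2015). Layers that are individually too sparse to reveal the partition may reveal it together. However, each new layer also brings $K(K+1)/2$ new parameters.

The natural estimator maximizes the profile likelihood (Bickel and Chen 2009). Choi et al. (2012) proved it consistent for one layer when $K=O(N^{1/2})$ and the average degree grows polylogarithmically. Rohe et al. (2014) reached larger $K$ by restricting the parameter space. Paul and Chen (2015) extended the first result to the MLSBM and proposed a restricted model, the RMLSBM, with additive block and layer effects. Their main thesis is that the restricted estimator is better when communities are numerous or layers are sparse. Their evidence, like that of Rohe et al., consists of sufficient conditions and simulations. It does not show that the unrestricted estimator ever fails.

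Other work on multi-layer networks concerns what the best procedure can do (Chen et al. 2022; Lei et al. 2024), or replaces the likelihood by least squares (Lei et al. 2020). Here we determine when maximum likelihood itself works, with the model correctly specified and $K$ known.

The cause of failure is the following. Fitting one probability to a block with $\mu$ expected edges raises the log likelihood by about $1/2$ on average when $\mu$ is large. Near $\mu=1.34$ the average increase is about $0.5802$. The likelihood therefore rewards a partition that merges real communities and uses the freed labels to create small classes whose blocks have about $1.34$ expected edges. This reward grows linearly in the number of layers, just as the signal does. We solve the resulting optimization over all partitions. This gives sharp thresholds (Theorem 4), the limiting error (Theorem 5), and a proof of the separation between the two estimators that Paul and Chen proposed (Theorems 1, 2 and 6).

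The closest earlier work is Han et al. (2015). They derived the bias of $1/2$ per block, proved consistency as $M\to\infty$ for large fixed $N$, and reported a numerical example with 16 nodes in which the MLE fails. The phenomenon belongs to the incidental parameter problems of Neyman and Scott (1948), and the excess of the deviance at moderate counts is classical for contingency tables (Williams 1976; Larntz 1978). Duvivier et al. (2019) observed that a minimum entropy criterion can miss a planted partition with heterogeneous densities. We borrow the term "resolution limit" from Fortunato and Barthélemy (2007) and Peixoto (2013). Their limits concern criteria that select too few communities, whereas here $K$ is given and there is no penalty. We are not aware of an earlier sharp threshold for the breakdown of the MLE with many parameters.

Section 2 defines the models and estimators. Section 3 gives the order of the consistency threshold for general blockmodels, and Section 4 gives the sharp results. Section 5 treats restricted and corrected likelihoods, and Section 6 discusses the scope of the results. Proofs are collected in the Appendix.

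## 2 Multi-layer blockmodels and their likelihoods

Let $\bar z\in\{1,\dots,K\}^N$ be the true assignment, with $K\ge2$. Under the MLSBM the variables $A^{(m)}_{ij}$, for $i<j$ and $1\le m\le M$, are independent Bernoulli with means
$$P^{(m)}_{ij}=\pi^{(m)}_{\bar z_i\bar z_j}\in(0,1),$$
where each matrix $\pi^{(m)}$ is symmetric. We call $e=(i,j,m)$ an *entry* and put $L=\sum_eP_e$. The RMLSBM is the submodel $\operatorname{logit}\pi^{(m)}_{ql}=\pi_{ql}+\beta_m$, where we allow all real $\pi_{ql}$ and $\beta_m$.

The groups of $\bar z$ are called *communities*, and their sizes $\bar N_c$ are at least two. The groups of an arbitrary assignment $z$ are called *classes*, with sizes $N_q$. We write
$$s=N/K,\qquad d=MK(K+1)/2 .$$

An assignment $z$ divides the entries into $d$ *cells*, one for each layer and each pair of classes $q\le l$. For a cell, $n$ is its number of entries, $X$ its number of edges, and $\mu=EX$. For an entry $e$, we write $n_e$ and $\bar P_e$ for the values of $n$ and $\mu/n$ in its cell. The profile log likelihood is
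$$\ell(A;z)=\sum_{\text{cells}}\Big\{X\log\frac Xn+(n-X)\log\frac{n-X}{n}\Big\},$$
where empty cells contribute zero. Let $\ell^R(A;z)$ be the supremum of the log likelihood over the RMLSBM. A maximizer $\hat z^R$ of $\ell^R$ is the restricted MLE (RMLE).

Our results on the MLE hold for every estimator $\hat z$ satisfying
$$\ell(A;\hat z)\ge\max_z\ell(A;z)-O_P(N\log K).\tag{2.1}$$

The slack in (2.1) covers the mixture versions of the likelihood. Let $\ell(A;z,\pi)$ be the log likelihood before profiling, and maximize $E_\tau\ell(A;z,\pi)-\mathrm{KL}(\tau\,\|\,\alpha^{\otimes N})$ over $\pi$, class proportions $\alpha$, and distributions $\tau$ on assignments. Product distributions $\tau$ give the variational estimator of Daudin et al. (2008). Unrestricted $\tau$ gives the marginal MLE and its posterior. In both cases the objective is at most $E_\tau\ell(A;z)$, and its maximum is at least $\max_z\ell(A;z)-N\log K$. By Markov's inequality, a draw from the maximizing $\tau$ satisfies (2.1).

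Following Choi et al. (2012), let $N_{qc}$ be the number of nodes in class $q$ and community $c$, and define the misclustering rate
$$r(z)=1-\frac1N\sum_q\max_cN_{qc}.$$
An estimator is *consistent* if $r\to0$ in probability. We call it *inconsistent* if $P(r\ge c)\to1$ for some $c>0$. Since $r$ is at most the error under the best permutation of labels, our negative results hold for that error too. Limits are taken as $N\to\infty$, and $x\ll y$ means $x=o(y)$.

## 3 Consistency

### 3.1 Preliminaries

Let
$$D_0(x,y)=x\log(x/y)-x+y,\qquad h(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .$$
The Bernoulli divergence is $D(x\|y)=D_0(x,y)+D_0(1-x,1-y)$. We often use the bounds $(\sqrt x-\sqrt y)^2\le D_0(x,y)\le(x-y)^2/y$.

We measure the separation of two communities by
$$J_{ql}=\sum_m\sum_c\bar N_c\,h(\pi^{(m)}_{qc},\pi^{(m)}_{lc}),\qquad J=\min_{q\ne l}J_{ql},\qquad J_{\max}=\max_{q\neq l}J_{ql},$$
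and assume $J>0$. The identifiability condition of Choi et al. (2012) and Paul and Chen (2015) is the following.

**Condition (C).** All communities have size $\Omega(s)$. Uniformly over $q\neq l$ and $m$, there is a community $c$ such that $x=\pi^{(m)}_{qc}$ and $y=\pi^{(m)}_{lc}$ satisfy
$$D\Big(x\,\Big\|\,\frac{x+y}2\Big)+D\Big(y\,\Big\|\,\frac{x+y}2\Big)=\Omega\Big(\frac{LK}{MN^2}\Big).$$

The left side is at most $2h(x,y)$, so (C) implies $NJ=\Omega(L)$.

Two deterministic quantities govern the likelihood. The first is the information lost by an assignment,
$$\Delta(z)=\sum_eD_0(P_e,\bar P_e).$$
The cell mean minimizes $\sum D_0(P_e,y)$ over constants $y$, so splitting classes cannot increase $\Delta$. The second is the expected gain from fitting one cell,
$$\psi(\mu)=E\,D_0(Z,\mu),\quad Z\sim\mathrm{Poisson}(\mu),\qquad\kappa=\max_\mu\psi(\mu)-\tfrac12 ,$$
with $\psi(0)=0$. Lemma 1 shows that $\psi(\infty)=1/2$, that the maximum is attained at some $\mu_*\in(0,\infty)$, and that $\kappa>0$. Numerically $\mu_*\approx1.34$ and $\kappa\approx0.0802$. The proofs do not use these numerical values.

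Let $\ell_0$ be the log likelihood at the true parameters.

**Proposition 1.** *Suppose $\max_eP_e\to0$, and let $\Lambda\ge1$ bound the log ratio of any two probabilities in the same layer. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, with probability tending to one, for all $z$,*
$$\Big|\ell(A;z)-\ell_0-\sum_{\text{cells}}\psi(\mu)+\Delta(z)\Big|\le\epsilon\{d+\Delta(z)\}+C_\epsilon\Lambda N\log K .$$

### 3.2 Main results

We begin with sufficient conditions that need no bounds on the probabilities. The complexity $N\log K+K^2$ is familiar from least squares estimation of one layer (Gao et al. 2015).

**Theorem 1.** *For every MLSBM,*
$$r(\hat z)=O_P\Big(\frac{N\log K+MK^2}{NJ}\Big).$$
*If the true model is an RMLSBM, then*
$$r(\hat z^R)=O_P\Big(\frac{N\log K+(K^2+M)\log(MN)}{NJ}\Big).$$

Under (C), the MLE is therefore consistent when $L\gg N\log K+MK^2$. The next theorem shows that the term $MK^2$ is necessary.

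**Theorem 2.** *Let $K$ and $s$ be even integers tending to infinity, and let*
$$N(\log N)^3\ll L\ll\min(MK^2,\,MN^2/K).$$
*There is a sequence of MLSBMs with identical layers and $L$ expected edges which satisfies (C) and for which $P\{r(\hat z)\ge1/24\}\to1$.*

Taking $M=1$, $L=N(\log N)^4$ and $K\asymp N^{1/2}(\log N)^3$ shows that the condition $K=O(N^{1/2})$ of Choi et al. (2012) is optimal up to logarithms.

Models with identical layers are RMLSBMs. So if $K\asymp N^{1/2}$ and
$$N(\log N)^3+(N+M)\log(MN)\ll L\ll MN,$$
then in the models of Theorem 2 the RMLE is consistent and the MLE is not.

In Theorem 2 a typical true cell contains no edge. Failure also occurs when every true cell contains many edges, so that each probability could be estimated accurately given $\bar z$. In that case no special structure is needed.

**Theorem 3.** *Fix $C\ge1$. Suppose all probabilities lie in $[p,Cp]$, all communities have size at least $s/C$, and*
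$$p\to0,\qquad s^2p\to\infty,\qquad MK^2\gg N\log K .$$
*There is $c=c(C)>0$ such that the MLE is inconsistent whenever $NJ_{\max}\le cMK^2$.*

Here $K$ may be fixed. For all models in this class with $J\asymp J_{\max}$, Theorems 1 and 3 place the transition at $NJ\asymp MK^2$.

## 4 Sharp thresholds

Consider the homogeneous model in which every community has $s$ nodes. In layer $m$ the probability is $a_m$ within communities and $b$ between them, with $a_m\ge b$. Signal quality may vary across layers, and some layers may be pure noise.

For $j\ge1$ let $p_{m,j}=b+(a_m-b)/j$ and
$$w(j)=\sum_m\big\{D_0(a_m,p_{m,j})+(j-1)D_0(b,p_{m,j})\big\}.$$
Merging two communities loses information of about $s^2w(2)$. Define
$$\rho=\frac{s^2w(2)}{\kappa MK},\qquad\rho_*=\sup_{j=2,3,\dots}\Big(1-\frac1j\Big)^2\frac{w(2)}{w(j)} .\tag{4.1}$$
We show in the Appendix that $1/4\le\rho_*\le1/2$. The ratio $\rho$ depends on the *average* signal per layer, so adding layers of the same quality does not change it.

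With $\Lambda=1+\log(\max_ma_m/b)$, we assume the following.

**Condition (H).** $K\to\infty$, $\max_ma_m\to0$, $s^2b\to\infty$ and $(1+\rho)MK^2\gg\Lambda N\log K$.

### 4.1 The threshold and the limiting error

The threshold depends on $sb$, the expected number of edges in one layer from a node to a given other community.

**Theorem 4.** *Assume (H).*

*(i) If $sb\to0$, the MLE is consistent when $\liminf\rho>1$ and inconsistent when $\limsup\rho<1$.*

*(ii) If $sb\to\infty$, the MLE is consistent when $\liminf\rho/\rho_*>1$ and inconsistent when $\limsup\rho/\rho_*<1$.*

*(iii) With no condition on $sb$, the MLE is consistent when $\liminf\rho>1$ and inconsistent when $\limsup\rho/\rho_*<1$. If $\rho\to0$, then $r(\hat z)\to1$ in probability.*

The two thresholds come from two kinds of spurious class. A class of size $\mu_*/(sb)$ earns the excess $\kappa$ in its cells with real communities. Classes of size $(\mu_*/b)^{1/2}$ earn it in their cells with one another. When $sb\to\infty$ the first size is less than one node, and only the second kind is available.

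For weak contrast we can compute the error itself. Put
$$\theta=\frac{2\kappa}{1+4\kappa}\approx0.121,\qquad\rho_c=\frac{\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\approx0.484 .$$

**Theorem 5.** *Assume (H), $\max_ma_m/b\to1$ and $\rho\to\rho_0\in(0,\infty)$. If $sb\to0$, then in probability*
$$r(\hat z)\to\begin{cases}0,&\rho_0\ge1,\\ \theta(1-\rho_0),&\rho_c<\rho_0<1,\\ 1,&\rho_0<\rho_c.\end{cases}$$
*If $sb\to\infty$, then $r(\hat z)\to0$ for $\rho_0>1/2$ and $r(\hat z)\to1$ for $\rho_0<1/2$.*

### 4.2 Sparse networks

Let each layer have bounded degree, with $a_m=\alpha_1/N$ and $b=\alpha_2/N$ for fixed $\alpha_1>\alpha_2>0$. Put
$$I=\alpha_1\log\frac{2\alpha_1}{\alpha_1+\alpha_2}+\alpha_2\log\frac{2\alpha_2}{\alpha_1+\alpha_2},\qquad K_c=\Big(\frac{IN}{\kappa}\Big)^{1/3}.$$
Suppose $1\ll K\ll N^{1/2}$ and $M\gg K\log K$. Then (H) holds, $sb\to0$ and $\rho=(K_c/K)^3$. Theorem 4 gives the following.

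**Corollary 1.** *For fixed $\epsilon>0$, the MLE is consistent if $K\le(1-\epsilon)K_c$ and inconsistent if $K\ge(1+\epsilon)K_c$. If $K\gg N^{1/3}$, it misclusters all but $o_P(N)$ nodes.*

There is no upper bound on $M$ in this statement. The assumption $M\gg K\log K$ is the condition under which Paul and Chen (2015, Theorem 6), extending Zhang and Zhou (2016), obtain vanishing error with known parameters.

### 4.3 A large number of communities

The limit also affects the ordinary blockmodel. Let $M=1$, let $a/b>1$ be fixed, and suppose $(N\log N)^{1/2}\ll K\ll N^{2/3}$. Theorem 4(ii) gives a sharp threshold at $b\asymp K^3/N^2$. With known parameters, $b\gg(K\log K)/N$ suffices (Zhang and Zhou 2016).

The MLE can fail even on computationally easy problems. Take $M=1$, $s\asymp N^{0.3}$, $a=1/\log N$ and $b=N^{-1/2}$. Then (H) holds and $\rho\le s^2a/(\kappa K)\to0$, so $r(\hat z)\to1$. On the other hand, the expected number of common neighbors is at least $(s-2)a^2$ for two nodes of one community, and at most $2sab+Nb^2\le2$ otherwise. By the Chernoff bound, joining nodes with more than $N^{0.1}$ common neighbors recovers $\bar z$ exactly with probability tending to one.

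## 5 Restricted and corrected likelihoods

### 5.1 The restricted model

Let the communities have size $s$, and let layer $m$ have arbitrary within and between probabilities $a_m$ and $b_m$. The layers need not be assortative, and the RMLSBM need not hold. Put $a=\sum_ma_m$ and $b=\sum_mb_m$.

**Theorem 6.** *Suppose $b<a=O(b)$, the single-layer homogeneous model with probabilities $(a,b)$ satisfies (H), and the largest expected number of edges in a layer is $o(L/\log N)$. Then Theorems 4 and 5 hold for $\hat z^R$, with all quantities computed from that single-layer model.*

For $M$ identical layers, the restriction thus multiplies $\rho$ by exactly $M$. The theorem also shows that in this regime the RMLE has the same thresholds as a fit to the aggregate graph. The layer effects $\beta_m$ give no protection against dense uninformative layers.

### 5.2 Constraints on class sizes

One might try to repair the MLE by forbidding small classes. Fix $\sigma>1$, and let $\tilde z$ maximize $\ell(A;z)$ subject to $s/\sigma\le N_q\le\sigma s$ for all $q$.

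**Theorem 7.** *In the model of Section 4, suppose $K\to\infty$, $\max_ma_m=O(b)$, $sb\to0$ and $\nu=s^2b\to\infty$.*

*(i) If $\rho\nu\to\infty$ and $\rho MK^2\gg N\log K+(MK^2N\log K)^{1/2}$, then $\tilde z$ is consistent.*

*(ii) If $\rho\nu\to0$ and $MK^2\gg\nu^2N\log K$, then $\tilde z$ is inconsistent.*

The limit moves from $\rho\asymp1$ to $\rho\asymp1/\nu$, and it still does not depend on the number of layers.

### 5.3 A corrected likelihood

Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$, and let $\hat z^H$ maximize
$$\ell^H(A;z)=\sum_{\text{cells}}\{XH_X+(n-X)H_{n-X}-nH_n\}.$$
Replacing logarithms by harmonic numbers is a device from entropy estimation (Grassberger 1988). It helps here because the resulting bias never exceeds its limit for large cells, so no choice of class sizes is rewarded. Let $\mu_{\min}$ be the least value of $\min(\mu,n-\mu)$ over the cells of $\bar z$.

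**Theorem 8.** *For every MLSBM,*
$$r(\hat z^H)=O_P\Big(\frac{N\log K+(MK^2N\log K)^{1/2}+MK^2e^{-\mu_{\min}}}{NJ}\Big).$$

To compare the estimators, take the bounded-degree model of Section 4.2 with $M=N$ and $K\asymp N^t$, where $0<t<1/2$.

| Estimator | Consistent | Inconsistent | Source |
|---|---|---|---|
| MLE | $t<1/3$ | $t>1/3$ | Theorem 4 |
| MLE with size constraints | $t<2/5$ | $t>2/5$ | Theorem 7 |
| RMLE | all $t<1/2$ | none | Theorem 1 |
| Corrected likelihood | all $t<1/2$ | none | Theorem 8 |

## 6 Discussions

The saturated likelihood has a bias of order one per parameter, and this bias depends on the class sizes. The MLE can fail once the information per parameter falls to the same order, however large the total information is. Restricting the model reduces the number of biased terms. Correcting the likelihood removes the dependence on class sizes that causes the failure, and it needs no relation between the layers.

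Our sharp constants are for homogeneous models, and for the MLE they assume a common background density. For general models we determine the order of the threshold. When $sb\asymp1$ we locate the threshold only within a factor of four. The results concern global maximizers and estimators satisfying (2.1), so a local search started near the truth may behave differently.

## APPENDIX

## Proofs of consistency results

### Preliminary lemmas

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables with success probabilities at most $p$, and let $\mu=EX>0$.*

*(a) $P\{D_0(X,\mu)\ge t\}\le2e^{-t}$.*

*(b) For $\mu\ge1$, $E D_0(X,\mu)=\frac12+\frac1{12\mu}+O(p+\mu^{-2})$.*

*(c) As $p\to0$, $ED_0(X,\mu)-\psi(\mu)\to0$ uniformly over such $X$.*

*(d) The function $\psi$ is continuous on $[0,\infty)$ and tends to $1/2$ at infinity. For $\mu\ge12$, $\psi(\mu)\ge\frac12+\frac1{24\mu}$.*

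*Proof.* Part (a) is the Chernoff bound based on $Ee^{\lambda X}\le\exp\{\mu(e^\lambda-1)\}$.

Write $D_0(X,\mu)=\mu\varphi(U)$, where $U=(X-\mu)/\mu$ and $\varphi(u)=(1+u)\log(1+u)-u$. Since $\varphi^{(6)}>0$, there is an absolute constant $C$ with
$$0\le\varphi(u)-\Big(\frac{u^2}2-\frac{u^3}6+\frac{u^4}{12}-\frac{u^5}{20}\Big)\le Cu^6,\qquad u\ge-1 .$$
The first six cumulants of $X$ are $\mu\{1+O(p)\}$. Hence its central moments of orders 2 to 6 are, respectively,
$$\mu\{1+O(p)\},\quad\mu\{1+O(p)\},\quad3\mu^2\{1+O(p)\}+O(\mu),\quad O(\mu^2),\quad O(\mu^3).$$
This gives (b). Both (a) and (b) also hold for Poisson variables, with $p=0$.

For (c), use (b) when $\mu$ exceeds a large constant $T$. When $\mu\le T$, the total variation distance from $X$ to a Poisson variable with mean $\mu$ is at most $pT$, and (a) gives uniform integrability.

For (d), continuity at zero follows from $0\le\psi(\mu)\le\mu\log(1+1/\mu)$, and the limit at infinity follows from (b). The exact Poisson moments and the lower bound on $\varphi$ give
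$$\psi(\mu)\ge\frac12+\frac1{12\mu}-\frac5{12\mu^2}-\frac1{20\mu^3},$$
which implies the last claim. ∎

The next lemma is stated for counts, so that it applies to edges, to non-edges and to the aggregate graph. Let $Y_e$ be independent, each a sum of independent Bernoulli variables, with means $P_e$. Define $X,\mu,\bar P_e$ and $\Delta$ from these counts, and put
$$G(z)=\sum_{\text{cells}}D_0(X,\mu),\qquad R(z)=\sum_eY_e\log\frac{\bar P_e}{P_e},\qquad\xi=(dN\log K)^{1/2}+N\log K .$$

**Lemma 2.** *With probability at least $1-2K^{-N}$, $|G(z)-EG(z)|\le C\xi$ for all $z$. If $\Lambda\ge1$ bounds all $|\log(\bar P_e/P_e)|$ and $0<\epsilon\le1$, then with probability at least $1-2K^{-N}$, for all $z$,*
$$|R(z)+\Delta(z)|\le\epsilon\Delta(z)+6\Lambda N\log K/\epsilon .$$

*Proof.* By Lemma 1(a), $G(z)$ is a sum of $d$ independent, uniformly subexponential variables. Bernstein's inequality and a union bound over the $K^N$ assignments give the first claim.

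Let $v_e=\log(\bar P_e/P_e)$. Then $\Delta=\sum P_e(e^{v_e}-1-v_e)$. Since $\sum\bar P_e=\sum P_e$, we have $ER=-\Delta$. The inequality $e^v-1-v\ge v^2/(2+|v|)$ gives $\sum P_ev_e^2\le3\Lambda\Delta$. So for $|\lambda|\le1/\Lambda$,
$$\log Ee^{\lambda(R+\Delta)}\le\sum P_e(e^{\lambda v_e}-1-\lambda v_e)\le3\Lambda\lambda^2\Delta .$$
Take $\lambda=\pm\epsilon/(3\Lambda)$, and apply Markov's inequality and a union bound. ∎

Let $G,R,\Delta$ refer to the edges $A_e$, and let $G',R',\Delta'$ refer to the non-edges $1-A_e$. Direct expansion gives
$$\ell(A;z)-\ell_0=G(z)+G'(z)+R(z)+R'(z).\tag{A.1}$$

Part (a) of the next lemma is the pairing argument of Choi et al. (2012), written for the Hellinger distance.

**Lemma 3.** *(a) If $Q$ is an array of probabilities constant on the cells of $z$, then $\sum_eh(P_e,Q_e)\ge NJr(z)/16$. If all $P_e\le1/2$, then $\Delta(z)\ge NJr(z)/32$.*

*(b) If all communities have size at least $s_0$, and $k$ classes of $z$ have size less than $\eta s_0$, then $Nr(z)\ge k(1-\eta)s_0$.*

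*Proof.* (a) In each class, pair off nodes from different communities until the remaining nodes belong to one community. This gives at least $Nr/2$ disjoint pairs. For such a pair $(i,j)$ and $k\ne i,j$, we have $Q_{ik}=Q_{jk}$ in every layer, so
$$h(P_{ik},Q_{ik})+h(P_{jk},Q_{jk})\ge h(P_{ik},P_{jk})/2 .$$
At least half of every community remains available for $k$. The sum over $k$ and the layers is therefore at least $J/4$. Summing over the pairs counts each entry at most twice. The second claim follows since $D_0\ge h/2$ on $(0,1/2]^2$.

(b) Choose a majority community for each of the other $K-k$ classes. At least $k$ communities are never chosen. Each of their nodes is misclustered or lies in one of the $k$ small classes. ∎

### Proof of Proposition 1

Let $p=\max P_e$. Lemma 1(c) gives $EG(z)=\sum\psi(\mu)+o(d)$ uniformly in $z$. Also
$$0\le EG'(z)\le\sum_{\text{cells}}\frac{\operatorname{Var}X}{n-\mu}\le\frac{pd}{1-p}.\tag{A.2}$$
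The formulas $D_0(x,y)=\int_y^x\frac{x-u}{u}\,du$ and $D_0(1-x,1-y)=\int_y^x\frac{x-u}{1-u}\,du$ give $\Delta'\le p\Delta/(1-p)$. Apply Lemma 2 to the four terms of (A.1), with $\Lambda=1$ for the non-edges. Finally, $C\xi\le\epsilon d+C_\epsilon N\log K$. ∎

### Proof of Theorem 1

For a fixed array $Q$, let $\ell_Q$ be its log likelihood. We have $Ee^{(\ell_Q-\ell_0)/2}=\prod_e\{1-h(P_e,Q_e)/2\}$, and hence
$$P\Big\{\ell_Q-\ell_0>-\sum_eh(P_e,Q_e)+2t\Big\}\le e^{-t}.\tag{A.3}$$
Apply this to $Q=\bar P$ for every $z$, and use Lemma 3(a). With probability tending to one,
$$R(z)+R'(z)\le-NJr(z)/16+4N\log K\quad\text{for all }z.\tag{A.4}$$
Lemmas 1(a) and 2 give $\max_z(G+G')=O_P(d+N\log K)$. Since $\ell(A;\bar z)\ge\ell_0$, the first claim follows from (2.1) and (A.1).

For the second claim, maximize the likelihood over the closure of the set of RMLSBM probability arrays. Given $z$, the likelihood depends only on the $M$ layer totals and the $K(K+1)/2$ block totals summed over layers. The fitted array can therefore be chosen from a deterministic set of size at most $K^N(MN^2)^{K^2}N^{2M}$. This is the counting argument of Paul and Chen (2015, Lemma 1). The fitted log likelihood is at least $\ell_0$. A union bound in (A.3) and Lemma 3(a) finish the proof. ∎

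### Proof of Theorem 2

*The model.* Arrange the communities on a cycle, with sizes alternately $s/2$ and $3s/2$. Call an entry *heavy* if its nodes lie in adjacent communities, and *light* otherwise. Give these entries probabilities $a$ and $b$, chosen so that their expected edge totals are $L_1=\gamma L$ and $L_0=(1-\gamma)L$. Here $\gamma$ is a small absolute constant, fixed at the end.

Then $a=4L_1/(3MNs)\to0$ and $b/a\to0$. For $q\ne l$, some community other than $q$ and $l$ is adjacent to exactly one of them. Since $a\asymp LK/(MN^2)$, Condition (C) holds.

*Reduction to expectations.* Changing one entry changes $\ell(A;z)$ by at most $3\log N$. The martingale obtained by revealing the entries therefore has increments at most $3\log N$ and total conditional variance at most $9L(\log N)^2$. The inequality of Freedman (1975) bounds the probability of a deviation $t$, for increments at most $B$ and variance at most $V$, by $2\exp\{-t^2/(2V+2Bt)\}$. Since $L\gg N(\log N)^3$, a union bound gives
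$$\max_z|\ell(A;z)-E\ell(A;z)|=o_P(L).$$

The term $(n-X)\log(1-X/n)$ lies between $-X$ and $-X+X^2/n$. We have $n_e\ge N_{z_i}N_{z_j}/4$, and every expected total degree is $O(L/N)$. Therefore
$$\sum_{\text{cells}}\frac{EX^2}{n}\le aL+\sum_e\frac{P_e}{n_e}\le aL+O(L/N)\sum_i\frac1{N_{z_i}}\le aL+O(L/s)=o(L).$$
So, up to a constant and a uniform error $o_P(L)$, the log likelihood equals
$$\Phi(z)=\sum_{\text{cells}}E\{X\log(s^2X/n)\}.$$
Within a cell, $E(X\log X)=\sum_eP_eE\log(1+X-A_e)\le\mu\log(1+\mu)$. Also $E(X\log X)\ge\max(0,\mu\log\mu)$. Thus
$$\sum_eP_e\log\max\Big(\frac{s^2}{n_e},s^2\bar P_e\Big)\le\Phi(z)\le\sum_eP_e\log\Big(\frac{s^2}{n_e}+s^2\bar P_e\Big).\tag{A.5}$$

*A competitor.* Form $z^\circ$ by moving $s/2$ nodes from each large community to the next small one. All classes then have size $s$. So $n_e\le s^2$ for every entry, and $\bar P_e\ge a/4$ for every heavy entry. By (A.5),
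$$\Phi(z^\circ)\ge L_1\log\{(1+s^2a)/5\}.$$

*Accurate assignments.* Suppose $r(z)<1/24$. The small communities contain at least $5N/24$ correctly clustered nodes, so they are the majority in at least $5K/12$ classes. Such a class of size at least $3s/4$ contains at least $s/4$ misclustered nodes, so at most $K/6$ of them are that large. Hence at least $K/4$ classes are smaller than $3s/4$. It follows that
$$\sum_q\sqrt{N_q/s}=K-\frac12\sum_q\big(\sqrt{N_q/s}-1\big)^2\le(1-c_1)K$$
for an absolute constant $c_1>0$.

For the light entries in (A.5), use $\log(x+y)\le2(\sqrt x+\sqrt y-1)$. There are $\{1-o(1)\}MN^2/2$ light entries. Summing over all entries,
$$\sum_e\frac s{\sqrt{n_e}}\le\frac{Ms}2\Big(\sum_q\sqrt{N_q}\Big)^2+MsN\le\{(1-c_1)^2+o(1)\}\frac{MN^2}2,$$
$$\sum_es\sqrt{\bar P_e}\le s\sqrt{MN^2L}=o(MN^2).$$
The light entries therefore contribute at most $-c_1L_0$ for large $N$.

For the heavy entries put $y_i=\max(1,s/N_{z_i})$. Then $\sum_i\log y_i\le N$, and
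$$s^2/n_e+s^2\bar P_e\le4y_iy_j(1+s^2a).$$
Each node has expected heavy degree at most $4L_1/N$. These entries therefore contribute at most $L_1\{\log(1+s^2a)+\log4+4\}$.

Altogether, $\Phi(z^\circ)-\Phi(z)\ge\{c_1(1-\gamma)-8\gamma\}L$. For small $\gamma$ this is a positive multiple of $L$, which exceeds the slack in (2.1). ∎

### Proof of Theorem 3

Extend $P^{(m)}_{ij}$ to $i=j$ by the block formula. In each layer,
$$(\sqrt{P_{ik}}-\sqrt{P_{jl}})^2\le2(\sqrt{P_{ik}}-\sqrt{P_{jk}})^2+2(\sqrt{P_{jk}}-\sqrt{P_{jl}})^2.$$
Sum over $i$, $k$ and the layers, and average over $j,l$. For some pair $(j,l)$ the sum is at most $4NJ_{\max}$. On $[p,Cp]^2$ we have $D_0(x,y)\le4C(\sqrt x-\sqrt y)^2$. Comparing each cell mean with the constant $P^{(m)}_{jl}$ gives $\Delta(z)\le8CNJ_{\max}$ for every $z$.

Let $z^\circ$ have $K-1$ classes of size $\lceil6/\sqrt p\rceil=o(s)$ and one class containing the remaining nodes. At least $MK^2/4$ cells involve only the small classes, and they have $\mu\in[12,40C]$. All other cells have $\mu\to\infty$. By Lemma 1(d),
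$$\sum_{\text{cells of }z^\circ}\{\psi(\mu)-\tfrac12\}\ge\frac{MK^2}{3840\,C}.$$

If $r(z)<c$, then by Lemma 3(b) at most $2CcK$ classes are smaller than $s/(2C)$. Cells involving none of them have $\mu\to\infty$. The corresponding sum for $z$ is therefore at most $\{2C\kappa c+o(1)\}MK^2$.

For small $c$, Proposition 1 now shows that, with probability tending to one, $\ell(A;z^\circ)$ exceeds every such $\ell(A;z)$ by a positive multiple of $MK^2$. This exceeds the slack in (2.1). ∎

## Proofs of threshold results

### The cost of giving up classes

In the homogeneous model put
$$S=Ks^2w(2)=\rho\kappa MK^2,\qquad\delta(z)=\Delta(z)/S .$$
Since $w(2)\le2\sum_m(\sqrt{a_m}-\sqrt b)^2$, we have $NJ\ge S$. Lemma 3(a) gives
$$\delta(z)\ge r(z)/32.\tag{A.6}$$

For $u,v\ge0$ define
$$W(u,v)=\sum_m\min_y\{uD_0(a_m,y)+vD_0(b,y)\}.$$
This function is concave, nondecreasing and homogeneous of degree one, and $w(j)=W(1,j-1)$. In particular $w$ is nondecreasing, and $w(j)\le W(j,j)=jw(2)$.

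We have $w(j)=\sum_m\{D_0(a_m,b)-jD_0(p_{m,j},b)\}$. Taylor's formula then gives
$$jw(j)=\sum_m\Big\{jD_0(a_m,b)-(a_m-b)^2\int_0^1\frac{(1-t)\,j}{bj+t(a_m-b)}\,dt\Big\}.$$
The integrand is concave in $j$, so $jw(j)$ is convex for $j\ge1$. Let $f$ interpolate its values linearly between the integers, with $f(0)=f(1)=0$. Then $f$ is convex. Put
$$\Gamma(x)=\frac{1-x}{2w(2)}\,f\Big(\frac1{1-x}\Big),\qquad x<1.$$
The function $\Gamma$ is convex and nondecreasing, and it vanishes for $x\le0$. It is linear between consecutive points $1-1/j$, at which it equals $w(j)/\{2w(2)\}$. For $0\le x<1$,
$$\Gamma(x)\ge x,\qquad\rho_*\Gamma(x)\ge x^2/2.\tag{A.7}$$
The first inequality holds by convexity, since $\Gamma(x)=x$ on $[0,1/2]$. The second holds at the points $1-1/j$ by (4.1), and between them by convexity of $x^2$. The first inequality also gives $\rho_*\le1/2$, while $j=2$ gives $\rho_*\ge1/4$.

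**Lemma 4.** *(a) Suppose $z$ is obtained by merging the communities into groups of $j_1,j_2,\dots$ communities and then splitting the groups in any way. Then $\Delta(z)\le\frac{s^2}2\sum_gj_gw(j_g)$.*

*(b) If exactly $xK$ classes of $z$ are smaller than $\eta s$, where $0<\eta<1$, then*
$$\delta(z)\ge(1-1/s)(1-\sqrt\eta)^2\,\Gamma(x-\sqrt\eta).$$

*(c) If $\max_ma_m/b\to1$, then uniformly in $j$ and $z$,*
$$\frac{w(j)}{2w(2)}=\{1+o(1)\}\Big(1-\frac1j\Big),\qquad\delta(z)\ge\{1-o(1)\}r(z).$$

*Proof.* (a) Before splitting, cells between groups cost nothing. A group of $j$ communities costs at most $W(js^2/2,\,j(j-1)s^2/2)=s^2jw(j)/2$. Splitting does not increase $\Delta$.

(b) Fix a node $i$ in community $c$. In each layer, its entries to class $q$ share one value of $\bar P$. Their total contribution to $\Delta$ is therefore at least $W(N_{qc}-1\{z_i=q\},\,N_q-N_{qc})$. For $u\ge1$, monotonicity and homogeneity give $W(u-1,v)\ge(1-1/u)W(u,v)$. Summing over $i$ and $q$ counts each entry twice, so
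$$\Delta(z)\ge\frac{s-1}2\sum_{q,c}W\Big(N_{qc},\sum_{c'\ne c}N_{qc'}\Big).\tag{A.8}$$
The right side is a concave, nondecreasing function of the nonnegative matrix $(N_{qc})$.

Delete the rows of the small classes, which hold at most $\eta N$ nodes. Some number $K'\ge(1-\sqrt\eta)K$ of columns still have sum at least $s'=(1-\sqrt\eta)s$. Scale these columns down to sum $s'$, and delete the others.

On the set of matrices with these column sums, a concave function is minimized at a vertex. At a vertex, each column is supported on one row. If row $q$ supports $j_q$ columns, the sum in (A.8) equals $s'\sum_qf(j_q)$. There are $K_1=(1-x)K$ rows, and $\sum j_q=K'$. By Jensen's inequality,
$$\sum_qf(j_q)\ge K_1f(K'/K_1)=2w(2)K'\,\Gamma(1-K_1/K').$$
If $x\ge\sqrt\eta$, then $1-K_1/K'\ge x-\sqrt\eta$, and the claim follows. Otherwise the claim is trivial.

(c) In this case $D_0(x,y)=\{1+o(1)\}(x-y)^2/(2b)$ uniformly over the relevant range. Hence $W(u,v)=\{2+o(1)\}w(2)\,uv/(u+v)$, which gives the first claim. The second follows from (A.8) and
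$$\sum_{q,c}\frac{N_{qc}(N_q-N_{qc})}{N_q}\ge\sum_q\big(N_q-\max_cN_{qc}\big)=Nr(z).\qquad∎$$

### Proof of Theorem 4

Define
$$T(z)=\frac{\ell(A;z)-\ell_0-d/2}{\kappa MK^2},\qquad B(z)=\frac1{\kappa MK^2}\sum_{\text{cells}}\{\psi(\mu)-\tfrac12\}.$$
Apply Proposition 1 with $\epsilon\to0$ slowly. By (H) and (2.1), on an event of probability tending to one and uniformly in $z$,
$$T(z)=B(z)-\{1+o(1)\}\rho\,\delta(z)+o(1+\rho),\qquad T(\hat z)\ge\max_zT(z)-o(1+\rho).\tag{A.9}$$
The rest of this proof, and the proof of Theorem 5, use the data only through (A.9). Note that $T(\bar z)=o(1+\rho)$.

*Upper bounds on the bias.* Choose $\eta\to0$ with $\eta^2s^2b\to\infty$. If $sb\to\infty$, require also $\eta sb\to\infty$. Call a class small if its size is less than $\eta s$, and let $x=x(z)$ be the fraction of classes that are small. Lemma 3(b) gives $r(z)\ge x-o(1)$.

Cells involving no small class have $\mu\to\infty$, and every cell has $\psi\le1/2+\kappa$. If $sb\to\infty$, a cell between a small class and a class that is not small is either empty or has $\mu\to\infty$. Therefore
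$$B(z)\le x-x^2/2+o(1)\ \text{ always},\qquad B(z)\le x^2/2+o(1)\ \text{ if }sb\to\infty.\tag{A.10}$$

*Consistency.* Combining (A.10), (A.7) and Lemma 4(b) gives
$$B(z)\le\{\rho_1+o(1)\}\delta(z)+o(1),$$
with $\rho_1=1$ in general and $\rho_1=\rho_*$ if $sb\to\infty$. Suppose $\liminf\rho/\rho_1>1$. Then $T(\hat z)\ge-o(\rho)$ forces $\delta(\hat z)\to0$. By (A.6), $r(\hat z)\to0$.

*Inconsistency.* Now $\rho$ is bounded, and (A.9) and (A.10) give $r(\hat z)\ge\max_zT(z)-o(1)$. It is enough to construct an assignment with $T$ bounded below by a positive constant.

For bounded $j\ge2$, merge the communities into $\lceil K/j\rceil$ groups of at most $j$ each. Use the remaining labels for classes of size $\lceil(\mu_*/b)^{1/2}\rceil=o(s)$, each cut from a different community. Call this assignment $z^{(j)}$. Cells between two different new classes have $\mu\to\mu_*$. Cells involving a group have $\mu\to\infty$, because $s\sqrt b\to\infty$. The remaining $O(MK)$ cells are negligible. By Lemma 4(a),
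$$T(z^{(j)})\ge\frac12\Big\{\Big(1-\frac1j\Big)^2-\rho\frac{w(j)}{w(2)}\Big\}-o(1).\tag{A.11}$$

Suppose $\rho\le(1-2\epsilon)\rho_*$. Since $w$ is nondecreasing, restricting the supremum in (4.1) to $j\le j_0$ retains at least a fraction $(1-1/j_0)^2$ of its value. So some $j\le j_0(\epsilon)$ achieves at least $(1-\epsilon)\rho_*$. For this $j$, (A.11) is at least $\epsilon/8-o(1)$. No condition on $sb$ has been used.

Suppose next that $sb\to0$ and $\limsup\rho<1$. Fix a small $x>0$, and merge $k=\lfloor xK\rfloor$ disjoint pairs of communities. From each pair cut a new class of size $t=\lceil\mu_*/(sb)\rceil$. Here $t\to\infty$ and $t=o(s)$.

The $Mk(K-2k)$ cells between a new class and an untouched community have $\mu\to\mu_*$. There are $3Mk^2/2+O(MK)$ other cells involving a new class, and for these we use $\psi\ge0$. All remaining cells have $\mu\to\infty$. Lemma 4(a) gives $\delta\le x$. Hence
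$$T\ge x(1-2x)-\frac{3x^2}{4\kappa}-\rho x-o(1),$$
which is bounded below by a positive constant for small $x$.

*Complete failure.* If $\rho\to0$, apply (A.11) for each fixed $j$, using $w(j)\le jw(2)$. This gives $\max_zT\ge1/2-o(1)$. By (A.10), $x(\hat z)\to1$, and so $r(\hat z)\to1$. ∎

### Proof of Theorem 5

By (A.9) and Lemma 4(c),
$$T(z)\le B(z)-\rho_0r(z)+o(1).\tag{A.12}$$
Considering $\bar z$, and (A.11) for large fixed $j$, gives
$$\max_zT(z)\ge\max(0,\,1/2-\rho_0)-o(1).\tag{A.13}$$

If $sb\to\infty$, then (A.10) and (A.12) give $T(z)\le r^2/2-\rho_0r+o(1)$. On $[0,1]$, the function $r^2/2-\rho_0r$ has its unique maximum at $0$ when $\rho_0>1/2$ and at $1$ when $\rho_0<1/2$. Together with (A.13), this proves the second claim.

Now let $sb\to0$. We first separate the scales of the class sizes. Choose an integer $\lambda\to\infty$ with $\lambda^{4\lambda+4}\ll s^2b$. For any $z$, the pigeonhole principle gives $\eta\in\{\lambda^{-2},\lambda^{-4},\dots,\lambda^{-2\lambda}\}$ such that at most $K/\lambda$ classes have size in $[\eta s/\lambda^2,\eta s)$. These classes change $B$ by $o(1)$.

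Call a class *large* if its size is at least $\eta s$. Call a class of size less than $\eta s/\lambda^2$ *tiny* if its size is at most $\lambda/(\eta sb)$, and *medium* otherwise. Let $x$ and $y$ be the fractions of tiny and medium classes. Lemma 3(b) gives $r(z)\ge x+y-o(1)$. Since $\mu=\{1+o(1)\}nb$ in every cell, the following hold uniformly in $z$:

- Large–large and large–medium cells have $\mu\to\infty$, so $\psi\to1/2$.
- Tiny–tiny and tiny–medium cells have $\mu\le2/\lambda$, so $\psi\to0$.
- Large–tiny and medium–medium cells have $\psi\le1/2+\kappa$.

By (A.12),
$$T(z)\le F(x,y)-\rho_0\{r(z)-x-y\}+o(1),\tag{A.14}$$
where
$$F(x,y)=x(1-x-y)+\frac{y^2}2-\frac{x^2+2xy}{4\kappa}-\rho_0(x+y).$$

The function $F$ is strictly convex in $y$. Its maximizers on the triangle $x,y\ge0$, $x+y\le1$ therefore satisfy $y=0$ or $x+y=1$. On $x+y=1$ the unique maximum is $F(0,1)=1/2-\rho_0$. On $y=0$ we have $F=(1-\rho_0)x-x^2/(2\theta)$, with unique maximum $\theta(1-\rho_0)_+^2/2$ at $x_0=\theta(1-\rho_0)_+$. Comparing these values, the unique maximizer of $F$ is $(x_0,0)$ if $\rho_0>\rho_c$ and $(0,1)$ if $\rho_0<\rho_c$.

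Both values are asymptotically attained by $T$. For $F(0,1)$ this is (A.13). For $F(x_0,0)$, put $k=\lfloor x_0K\rfloor$, merge $k+1$ communities into one group, and cut from it $k$ classes of size $\lceil\mu_*/(sb)\rceil$. Their cells with untouched communities have $\mu\to\mu_*$, and their cells with one another have $\mu\to0$. Parts (a) and (c) of Lemma 4 give $\delta\le x_0+o(1)$. Hence $T\ge F(x_0,0)-o(1)$.

Thus $T(\hat z)\ge\max F-o(1)$. By (A.14) and $r\ge x+y-o(1)$, the pair $(x,y)$ of $\hat z$ converges to the maximizer of $F$, and $r(\hat z)-x-y\to0$. ∎

## Proofs for restricted and corrected likelihoods

### Proof of Theorem 6

Let $Y_{ij}=\sum_mA^{(m)}_{ij}$, with mean $P_{ij}\in\{a,b\}$. Let $X_{ql}$ be the total of $Y$ over the $n_{ql}$ pairs between classes $q$ and $l$. Let $\hat p_m$ be the observed density of layer $m$, and put $\hat p=\sum_m\hat p_m$. Empty layers contribute nothing to $\ell^R$ and can be dropped. Define
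$$Q(z)=\sum_{q\le l}D_0(X_{ql},n_{ql}\hat p),\qquad\phi^{(m)}_{ql}=\frac{X_{ql}}{n_{ql}}\,\frac{\hat p_m}{\hat p}.$$

*Step 1: with probability tending to one, $\phi\le1$ for all $z$.* Since $P(Y_{ij}\ge k)\le a^k$ and $a\to0$, we have $\max Y_{ij}\le\log N$ with probability tending to one.

Let $L_*$ be the largest expected layer total. A layer with expected total $L_m$ has at least $k+1$ edges with probability at most $L_m^{k+1}/(k+1)!$. The sum of these bounds is at most $L(eL_*/k)^k$, and $L\le N^2$. Taking $k=\lceil e^2L_*+3\log N\rceil$ shows that all layer totals are $O(L_*+\log N)$ with probability tending to one.

Condition (H) gives $L\gg K^2$ and $K^2+S\gg N$, while $S=O(L)$. Hence $L\gg N$, and $\max_m\hat p_m/\hat p=o_P(1/\log N)$. This proves the step. Also $\hat p\to0$ in probability.

*Step 2: comparison with $Q$.* Let $\ell_1$ be the log likelihood of the array that equals $\hat p_m$ throughout layer $m$. We claim that, uniformly in $z$,
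$$Q(z)\le\ell^R(A;z)-\ell_1\le\{1+o_P(1)\}Q(z).\tag{A.15}$$

For the lower bound, take $\beta_m=\operatorname{logit}\hat p_m$ and $e^{\pi_{ql}}=X_{ql}/(n_{ql}\hat p)$, passing to a limit if $X_{ql}=0$. The gain over $\ell_1$ is
$$\sum_{q\le l}\Big[X_{ql}\pi_{ql}-n_{ql}\sum_m\log\{1+\hat p_m(e^{\pi_{ql}}-1)\}\Big].$$
This is at least $Q(z)$, because $\log(1+u)\le u$.

For the upper bound, the array $n_{ql}\phi^{(m)}_{ql}$ has the same block totals and layer totals as the data. It therefore gives the same restricted likelihood function. Maximizing without the restriction yields
$$\ell^R(A;z)-\ell_1\le\sum_{q\le l}\sum_mn_{ql}D(\phi^{(m)}_{ql}\,\|\,\hat p_m).$$
For $\phi\in[0,1]$,
$$0\le D(\phi\|p)-D_0(\phi,p)\le\frac{(\phi-p)^2}{1-p},\qquad D_0(\phi,p)\ge(\phi-p)^2\int_0^1\frac{1-t}{p+t}\,dt .$$
The integral diverges as $p\to0$, so $D=\{1+o(1)\}D_0$ uniformly in $\phi$. By homogeneity, $\sum n_{ql}D_0(\phi^{(m)}_{ql},\hat p_m)=Q(z)$. This proves (A.15).

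*Step 3: conclusion.* Let $G$ and $R$ refer to the counts $Y$, viewed as one layer. Then $Q(z)=Q_0+G(z)+R(z)$, where
$$Q_0=\sum_{i<j}\Big\{Y_{ij}\log\frac{P_{ij}}{\hat p}-P_{ij}+\hat p\Big\}\le\sum_{i<j}\Big\{Y_{ij}\log\frac{P_{ij}}b-P_{ij}+b\Big\}.$$
Since $a=O(b)$, the last sum has mean and variance $O(S)$. Lemma 2 and (H) give $\max_zQ(z)=O_P(S+K^2)$. By (A.15), $\hat z^R$ maximizes $G+R$ up to $o_P(S+K^2)$.

Lemmas 1(c) and 2 now give (A.9) for the single-layer model, with $G+R$ in place of $\ell-\ell_0$ and $\hat z^R$ in place of $\hat z$. The proofs of Theorems 4 and 5 apply. ∎

### Proof of Theorem 7

Under the size constraint every cell has $\mu\asymp\nu$. Also $b\nu=(sb)^2\to0$. Lemma 1(b), (A.2) and Lemma 2 give, uniformly over the allowed assignments,
$$\ell(A;z)-\ell_0-\frac d2=\sum_{\text{cells}}\frac1{12\mu}-c_z\Delta(z)+o(d/\nu)+O_P(\xi),\tag{A.16}$$
with $c_z\in[1/2,2]$.

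(i) Comparison with $\bar z$ gives $\Delta(\tilde z)=O_P(d/\nu+\xi)=o_P(S)$. Now use (A.6).

(ii) Here $\xi$ and $S$ are both $o(d/\nu)$. Class $q$ contains at most $\min(N_q,s)$ correctly clustered nodes, so $\sum_q(s-N_q)_+\le Nr(z)$. Since $N_q\ge s/\sigma$, it follows that $\sum_qs/N_q\le K\{1+\sigma r(z)\}$. As $\mu\ge nb$,
$$\sum_{\text{cells}}\frac1\mu\le\frac d\nu\big[\{1+\sigma r(z)\}^2+o(1)\big].$$

Put $\epsilon=1-1/\sigma$. Pair the communities, leaving one unpaired if $K$ is odd. Within each pair move $\lfloor\epsilon s\rfloor$ nodes from one community to the other. This assignment satisfies the constraint, and Lemma 4(a) gives $\Delta\le S/2$. Cells between different pairs have $\mu=nb$, so for this assignment
$$\sum_{\text{cells}}\frac1\mu=\frac d\nu\{(1-\epsilon^2)^{-2}+o(1)\}.$$
By (A.16), $1+\sigma r(\tilde z)\ge(1-\epsilon^2)^{-1}-o_P(1)$. ∎

### Proof of Theorem 8

For a nonempty cell put $p=\mu/n$ and $u=1-p$, and define
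$$g(X)=XH_X+(n-X)H_{n-X}-nH_n,\qquad V=g(X)-X\log p-(n-X)\log u .$$
Put $V=0$ for empty cells. Then
$$\ell^H(A;z)-\ell_0=\sum_{\text{cells}}V+R(z)+R'(z).$$
With $\gamma_E$ denoting Euler's constant, $0\le k(H_k-\log k-\gamma_E)\le1/2$. So $V$ differs from $D_0(X,\mu)+D_0(n-X,n-\mu)$ by at most one. As in Lemma 2, $\max_z|\sum V-\sum EV|=O_P(\xi)$.

Suppose first that $X$ is binomial, and let $Z\sim\mathrm{Bin}(n-1,p)$. The formula $H_k=\int_0^1\frac{1-t^k}{1-t}\,dt$ gives $EH_Z=\sum_{k=1}^{n-1}(1-u^k)/k$. Also $E\{1/(Z+1)\}=(1-u^n)/(np)$. Since $E(XH_X)=npEH_{Z+1}$,
$$E\{X(H_X-H_n)\}=np\log p+u-\varepsilon_n(p),\qquad\varepsilon_n(p)=u^n-np\sum_{k\ge n}\frac{u^k}k\in[0,u^n].$$
Adding the same identity for $n-X$ gives $EV=1-\varepsilon_n(p)-\varepsilon_n(u)$. Hence
$$1-e^{-np}-e^{-nu}\le EV\le1 .$$

For a general cell we use Theorem 3 of Hoeffding (1956): among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. The function $g$ is convex, since the increments $H_k+1$ of $kH_k$ increase. Thus $EV\le1$ in every cell of every assignment.

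The cells of $\bar z$ are binomial, so their sum satisfies $\sum EV\ge d-2de^{-\mu_{\min}}$. Also $R(\bar z)+R'(\bar z)=0$. The inequality $\ell^H(A;\hat z^H)\ge\ell^H(A;\bar z)$ and (A.4) now give
$$NJ\,r(\hat z^H)/16\le2de^{-\mu_{\min}}+O_P(\xi).\qquad∎$$
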